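\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Linear Stability of Physics-Informed Random Projection Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fabiani, Bollt, Siettos and Yannacopoulos that multi-collocation physics-informed random projection neural networks (PI-RPNNs) with sufficiently flat Gaussian features are asymptotically stable for every $\lambda h<0$. Centering the collocation points at their mean shows that a step with flat features is a convex combination of the identity and a step of the classical $\theta$-method. Stability follows for any number of neurons and collocation points, any positive regularization parameter and every realization of the features. The same lines cover complex $\lambda h$ in the left half-plane. As complements, we give an explicit admissible range for the shape parameter and discuss linear systems.
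\end{abstract}

\section{Introduction}
Neural networks have been trained on the residuals of differential equations since the 1990s \cite{lagaris}, an approach now widely known through physics-informed neural networks \cite{raissi}. In a random projection neural network (RPNN) the hidden layer is sampled and then frozen \cite{igelnik}, so that for a linear equation the training is a linear least-squares problem. Physics-informed RPNNs (PI-RPNNs) with Gaussian features were developed into solvers for stiff ODEs in \cite{parsimonious}.

Their linear stability was studied by Fabiani, Bollt, Siettos and Yannacopoulos \cite{FBSY}. The main result of that paper, Theorem 3.1, concerns the equation $u'=\lambda u$, a step size $h$, and Gaussians whose shape parameters are bounded by $a_U=a_U(\lambda,h,M)$, where $M$ is the number of collocation points. It asserts almost sure asymptotic stability for every $\lambda h<0$ as $\epsilon=a_Uh^2\to0$. The proof expands the feature, residual and Gram matrices in $\epsilon$, evaluates the coefficients by power sums, passes to a Moore--Penrose inverse, and bounds the resulting rational function. We know of no other proof.

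Our argument rests on one observation. For flat features, collocation at $M$ points is the same as collocation at their mean with a larger ridge penalty. Collocation at one point is the $\theta$-method, and a ridge penalty only shortens its step. Since the unit disc is convex, a shortened stable step is stable. No expansion, pseudo-inverse or higher power sum is needed: we use only that the mean of the collocation points lies in the second half of the step. The argument also applies to complex $\lambda$, for which \cite[Remark 3]{FBSY} relies on simulations.

The reduction to ridge regression and the idea of examining $\epsilon\to0$ are taken from \cite{FBSY}. Flat limits are well studied for radial basis function interpolation \cite{driscoll} and for kernel regression \cite{vu,barthelme}, where a fixed penalty is known to lead to a constant fit. Least-squares time stepping with an affine trial function, which is what remains in our limit, goes back at least to \cite{ZL}. The stability of the $\theta$-method is classical \cite{HW}. The proofs below do not depend on any of these works.

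Section \ref{sec:scheme} defines the scheme. Section \ref{sec:scalar} contains the whole proof of the main theorem (Proposition \ref{prop:index} and Theorem \ref{thm:main}), followed by an independent quantitative estimate. Section \ref{sec:systems} treats systems.

\section{PI-RPNNs for the solution of ODEs}\label{sec:scheme}
Consider the problem $u'=f(t,u)$, $u(t_0)=u_0$, and the grid $t_\ell=t_0+\ell h$ with $h>0$. Starting from $\hat u_0=u_0$, the scheme of \cite{FBSY} uses on $[t_{\ell-1},t_\ell]$ the network
\begin{equation}\label{eq:net}
\hat u(t)=\hat u_{\ell-1}+(t-t_{\ell-1})\sum_{j=1}^N w_j\,e^{-a_U\theta_j(t-\tau_j)^2},
\qquad \tau_j=t_{\ell-1}+\xi_jh,\quad \xi_j=\frac jN,
\end{equation}
and sets $\hat u_\ell=\hat u(t_\ell)$. The $\theta_j$ are sampled uniformly from $[0,1]$, either once or afresh at each step. We use only that $\theta=(\theta_1,\dots,\theta_N)\in[0,1]^N$. Given a regularization parameter $\delta>0$, the weights minimize
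\begin{equation}\label{eq:loss}
\sum_{i=1}^M\big\|\hat u'(c_i)-f(c_i,\hat u(c_i))\big\|^2+\delta\sum_{j=1}^N\|w_j\|^2,
\qquad c_i=t_{\ell-1}+\zeta_ih,\quad \zeta_i=\frac iM,
\end{equation}
with Euclidean norms. In \cite{FBSY} the expectation of this loss is minimized over weights that depend on the sample, which amounts to minimizing \eqref{eq:loss} for each sample.

\section{Linear stability of PI-RPNNs}
\subsection{The scalar test equation}\label{sec:scalar}
Let $f(t,u)=\lambda u$, with complex weights if $\lambda$ is complex. Put
\[
z=\lambda h,\qquad \epsilon=a_Uh^2,\qquad \rho=\frac{\delta}{MN},\qquad
\av{F}=\frac1M\sum_{i=1}^MF(\zeta_i).
\]
In the local time $s=(t-t_{\ell-1})/h$, define
\[
\phi_j(s)=e^{-\epsilon\theta_j(s-\xi_j)^2},\qquad
\psi_j(s)=(1-zs)\phi_j(s)+s\phi_j'(s).
\]

\begin{proposition}\label{prop:index}
The function
\begin{equation}\label{eq:J}
J(v)=\Big\langle\Big|\sum_jv_j\psi_j-1\Big|^2\Big\rangle+\rho N\sum_j|v_j|^2
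\end{equation}
has a unique minimizer $v$, and the scheme satisfies
\begin{equation}\label{eq:S}
\hat u(c_i)=S_i\,\hat u_{\ell-1},\qquad S_i=1+z\zeta_i\sum_jv_j\phi_j(\zeta_i).
\end{equation}
For fixed $z,M,N,\delta$, each stability index $S_i$ is a continuous function of the vector $\epsilon\theta\in\R^N$.
\end{proposition}

\begin{proof}
Since $\rho>0$, the quadratic part of $J$ is positive definite. The coefficients of $J$ are continuous in $\epsilon\theta$, so the minimizer is unique and continuous in $\epsilon\theta$. The residual of \eqref{eq:net} is $\hat u'-\lambda\hat u=\sum_jw_j\psi_j(s)-\lambda\hat u_{\ell-1}$. By homogeneity, \eqref{eq:loss} is minimized at $w=\lambda\hat u_{\ell-1}v$, which gives \eqref{eq:S}.
\end{proof}

\subsubsection{Asymptotic stability for scalar ODEs}
The case of real $z$ in the next theorem gives \cite[Theorem 3.1]{FBSY}.

\begin{theorem}\label{thm:main}
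Let $M,N\ge1$, $\delta>0$ and $\re z<0$. There are deterministic constants $\epsilon_0>0$ and $q<1$ such that
\[
|S_i|\le q\qquad\text{for all }\ 0\le\epsilon\le\epsilon_0,\quad\theta\in[0,1]^N,\quad i=1,\dots,M.
\]
Hence, for such $\epsilon$, we have $|\hat u_\ell|\le q^\ell|u_0|\to0$ for every realization of the features.
\end{theorem}

\begin{proof}
The vector $\epsilon\theta$ lies in $[0,\epsilon]^N$, so by continuity it suffices to prove $|S_i|<1$ for $\epsilon=0$. In that case $\phi_j=1$ and $\psi_j=1-zs$ for all $j$. By symmetry, the unique minimizer of $J$ has equal entries $v_j=g/N$.

Let $m=\av{s}=\frac{M+1}{2M}\ge\frac12$ and $\sigma^2=\av{(s-m)^2}$ be the mean and the variance of the points $\zeta_i$. Since $\av{s-m}=0$, the number $g$ minimizes
\begin{equation}\label{eq:center}
\av{|(1-zs)g-1|^2}+\rho|g|^2=|(1-mz)g-1|^2+\big(\sigma^2|z|^2+\rho\big)|g|^2 .
\end{equation}
Thus
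\[
g=\frac{\kappa}{1-mz},\qquad
\kappa=\frac{|1-mz|^2}{|1-mz|^2+\sigma^2|z|^2+\rho}\in(0,1],
\]
and \eqref{eq:S} becomes
\begin{equation}\label{eq:convex}
S_i=1+z\zeta_ig=(1-\kappa\zeta_i)+\kappa\zeta_iR,\qquad R=\frac{1+(1-m)z}{1-mz}.
\end{equation}
Here $|R|<1$, because
\[
|1-mz|^2-|1+(1-m)z|^2=-2\re z+(2m-1)|z|^2>0 .
\]
As $0<\kappa\zeta_i\le1$, we conclude that $|S_i|\le1-\kappa\zeta_i(1-|R|)<1$. The last assertion follows from $\hat u_\ell=S_M\hat u_{\ell-1}$.
\end{proof}

\begin{remark}\label{rem:limits}
The function $R$ is the stability function of the $\theta$-method with parameter $m$. The proof in \cite{FBSY} follows the limit $\epsilon\to0$ by one of three further limits, and \eqref{eq:convex} covers each of them. Letting $\delta\to0$ sets $\rho=0$, and letting $M\to\infty$ sets $\rho=0$, $m=\frac12$, $\sigma^2=\frac1{12}$. In both cases we still have $\kappa\in(0,1]$ and $|R|<1$. Letting $z\to-\infty$ gives $S_M\to1-m/\av{s^2}=-\frac{M-1}{2M+1}\in(-\frac12,0]$, where we used $\av{s^2}=m\frac{2M+1}{3M}$.
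\end{remark}

\subsubsection{An explicit range for the shape parameter}
The main theorem is now proved. For real $z$ one can also say how small $\epsilon$ should be, with constants that are independent of all the parameters.

\begin{proposition}\label{prop:explicit}
Let $z=-x<0$ and suppose that
\begin{equation}\label{eq:threshold}
0\le\epsilon\le\frac{\sqrt\rho}{40\,(1+x+\rho)} .
\end{equation}
Then, for all $\theta\in[0,1]^N$ and all $i$,
\[
-\frac78\le S_i\le1-\frac{3x\zeta_i}{4(1+x+\rho)} .
\]
\end{proposition}

\begin{proof}
Put $K=(1+x+\rho)/\sqrt\rho\ge2$, so that $K\epsilon\le\frac1{40}$. Let
\[
p(s)=1+xs,\qquad D=\av{p^2}+\rho,\qquad g=\av{p}/D.
\]
We have
\begin{equation}\label{eq:g}
\frac1{1+x+\rho}\le g\le\frac3{2x}.
\end{equation}
The first inequality follows from $1\le p\le1+x$, and the second from
$3\av{p^2}-2x\av p=3+(6m-2)x+mx^2/M>0$.

The minimizer $v$ of $J$ is real. Let $\eta=\frac1N\sum_j\psi_j$. The derivative of $J$ at $v$ in the direction $(1,\dots,1)$ vanishes, and $J(v)\le J(0)=1$. These two facts give, the second by Cauchy--Schwarz,
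\begin{equation}\label{eq:two}
\sum_jv_j\big(\av{\psi_j\eta}+\rho\big)=\av\eta,\qquad
\sum_j|v_j|\le\rho^{-1/2}\le Kg .
\end{equation}
On $[0,1]$ we have $|\phi_j-1|\le\epsilon$ and $|\phi_j'|\le2\epsilon$. So $\psi_j$ and $\eta$ differ from $p$ by at most $3\epsilon p$, and $|\psi_j\eta-p^2|\le(6\epsilon+9\epsilon^2)p^2\le7\epsilon p^2$. Consequently $\av{\psi_j\eta}+\rho$ differs from $D\phi_j(\zeta_i)$ by at most $8\epsilon D$. Dividing the identity in \eqref{eq:two} by $D$, we obtain
\[
\Big|\sum_jv_j\phi_j(\zeta_i)-g\Big|\le8\epsilon Kg+3\epsilon g\le10K\epsilon g\le\frac g4 .
\]
By \eqref{eq:S}, $\frac34x\zeta_ig\le1-S_i\le\frac54x\zeta_ig$, and \eqref{eq:g} completes the proof.
\end{proof}

\begin{remark}
The choice suggested in \cite[Remark 2]{FBSY} is $\epsilon=x/(N+x+x^2+x^3)$, which is at most $1/(1+x)$. After multiplication by the constant $\sqrt\rho/(40(1+\rho))$ it satisfies \eqref{eq:threshold} for all $x>0$. This rescaled rule is therefore stable on the entire negative real axis.

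As in \cite{FBSY}, $\epsilon$ is allowed to depend on $\lambda h$, and we do not claim that a single $\epsilon_0$ serves all $\lambda h$. The limit $\epsilon\to0$ is in fact not uniform in $z$. To see this, fix $\epsilon>0$, $N\ge M\ge2$ and $\theta_j=1$. The matrix $(\zeta_i\phi_j(\zeta_i))$, which is the limit of $(\psi_j(\zeta_i)/x)$ as $x\to\infty$, is a Vandermonde matrix up to row and column scalings, and has rank $M$. So $xv$ tends to a solution $y$ of the equations $\sum_jy_j\zeta_i\phi_j(\zeta_i)=1$. Hence $S_M\to0$, which differs from the value in Remark \ref{rem:limits}.
\end{remark}

\subsection{Linear systems of ODEs}\label{sec:systems}
Now let $u'=Au$ with $A\in\R^{d\times d}$. The arguments of \cite[Proposition 3.2 and Theorem 3.3]{FBSY} pass to diagonal or Jordan coordinates and determine the weights there, by back substitution in the Jordan case. We formulate this procedure for any $M$ and $\delta>0$. Choose coordinates $y=P^{-1}u$ in which $P^{-1}AP$ is upper triangular. In each step, train the components in the order $k=d,\dots,1$. Each component minimizes the scalar loss \eqref{eq:loss} of its own equation, in which the components already computed act as a forcing term.

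\begin{theorem}\label{thm:systems}
Let all eigenvalues of $A$ have negative real part, and let $h,\delta>0$ and $M,N\ge1$. For all sufficiently small $\epsilon$, the scheme just described satisfies $\hat u_\ell\to0$ for every realization of the features.
\end{theorem}

\begin{proof}
The $k$th component of $\hat y_\ell$ depends linearly on components $k,\dots,d$ of $\hat y_{\ell-1}$. If components $k+1,\dots,d$ vanish, there is no forcing. So $\hat y_\ell=T_\ell\hat y_{\ell-1}$, where $T_\ell$ is upper triangular and its diagonal entries are the scalar indices $S_M$ of the eigenvalues of $A$. By Theorem \ref{thm:main}, for small $\epsilon$ these have modulus at most some $q<1$. The other entries are continuous functions of the sampled parameters, which range over a compact set, so they are bounded by a constant $C$.

Let $H$ be the upper triangular matrix with $q$ on the diagonal and $C$ above it. Then $|T_\ell\cdots T_1|\le H^\ell$ entrywise, and $H^\ell\to0$ because $H$ has spectral radius $q$.
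\end{proof}

If $A$ is normal and the components share their features, we may take $P$ unitary and $P^{-1}AP$ diagonal. The procedure then coincides with minimizing \eqref{eq:loss} jointly in the original coordinates. For general $A$ the two differ, and the joint minimization need not be stable.

\begin{example}
Fix $M$, $N$ and $\delta>0$, and take $h=1$, $A=-W$, where
\[
W=I+Q,\qquad Q=\begin{pmatrix}0&b&\frac34b^2\\0&0&b\\0&0&0\end{pmatrix}.
\]
The only eigenvalue of $A$ is $-1$. Write $B=I+mW=(1+m)(I+\mu Q)$, with $\mu=\frac m{1+m}\in(0,\frac12]$. For $\epsilon=0$, centering as in \eqref{eq:center} shows that the increment $r=\hat u_\ell-\hat u_{\ell-1}$ of the jointly trained scheme minimizes
\[
\|Br+W\hat u_{\ell-1}\|^2+\sigma^2\|Wr\|^2+\rho\|r\|^2 .
\]
Hence $\hat u_\ell=(I-X^{-1})\hat u_{\ell-1}$, where $X=W^{-1}B^{-T}(B^TB+\sigma^2W^TW+\rho I)$. Using $Q^3=0$ to invert $W$ and $B$, we find
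\[
\tr X=3(1+m)+\frac{3\sigma^2}{1+m}
+\frac{\rho}{1+m}\Big(3+2\mu b^2-\frac\mu4\Big(\frac34-\mu\Big)b^4\Big),
\]
which is negative for large $b$. Then $X$ has an eigenvalue with negative real part, so $I-X^{-1}$ has spectral radius greater than $1$. By continuity, the scheme with features sampled once is unstable for all small $\epsilon$. Thus \cite[Theorem 3.3]{FBSY} should not be read as a statement about the joint regularized loss in arbitrary coordinates.
\end{example}

\section{Conclusions}
With flat features, a PI-RPNN step for $u'=\lambda u$ is a shortened step of the $\theta$-method whose parameter is the mean of the collocation points. Their variance, the number of neurons and the regularization affect only the amount of shortening. Together with continuity, this proves the stability theorem of \cite{FBSY} and extends it to every $\lambda h$ in the open left half-plane. Features that are not flat relative to the regularization lie outside this argument, and their stability is a natural next question.

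\end{document}
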